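\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\title{Efficient Closed-form Moment-type Estimators for Generalized Pearson Families: A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
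\maketitle

\begin{abstract}
In this paper, we determine which families of the generalized Pearson system, with known support and denominator, have an asymptotically efficient closed-form moment-type estimator. By this we mean an elementary function of finitely many sample means or $U$-statistics with fixed square-integrable kernels. Such an estimator exists if and only if the natural parameter space is open. In that case it is obtained from one linear system with piecewise elementary kernels, and it is within $O_p(1/n)$ of the maximum likelihood estimator at every parameter value. The construction extends to multivariate exponential families with beta-type tails, such as the Dirichlet and Fisher--Bingham families. For all other generalized Pearson families, no such estimator is efficient on any open set of parameters, whatever the kernels and their orders. These include the singly truncated normal, left-truncated gamma, generalized inverse Gaussian and quartic exponential families.
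\end{abstract}

\section{Introduction}

\citet{pearson} introduced a system of densities with rational logarithmic derivative and fitted them by explicit functions of the sample moments. \citet{fisher} showed that this method can lose much of the information in the sample, and that maximum likelihood (ML) recovers it. The ML equations, however, involve the normalizing constant and can seldom be solved explicitly. It is natural to ask when one estimator can have both Pearson's form and Fisher's efficiency.

Recent work shows that the gap can be very small. \citet{ye} found nearly efficient closed-form estimators for the gamma distribution by using log-moments. \citet{tamae}, \citet{papadatos} and \citet{chen} did the same for the beta distribution, and \citet{oik} for the Dirichlet distribution. These estimators are closely related to score matching \citep{hyv,forbes} and to Stein's method of moments \citep{ebner}.

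The known ways of closing the gap leave this class of formulas. One-step corrections evaluate the likelihood score, and hence the digamma function \citep{vila}. The efficient two-step estimators of \citet{ebner} evaluate derivatives of the distribution function at a pilot estimate. The surrogate estimators of \citet{tep} match the ML estimator along suitable moving sequences of parameters. In the opposite direction, \citet{nagai} characterized the efficiency of score matching, and \citet{kagan} that of a single $U$-statistic as an estimator of its own mean. These results do not decide whether some function of several moments is exactly efficient.

Mathematically, we observe $n$ i.i.d.\ copies $X_1,\dots,X_n$ of a variable with density
\begin{equation}\label{eq:family}
f(x;\theta)=h(x)\exp\{\theta\cdot T(x)\}/Z(\theta),\qquad \theta\in\Theta=\{\theta\in\R^k:Z(\theta)<\infty\}.
\end{equation}
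We always assume that $1,T_1,\dots,T_k$ are linearly independent and that the interior $\Theta^\circ$ is nonempty. The mean and covariance matrix of $T(X)$ are denoted by $\mu$ and $I$. The family is \emph{regular} if $\Theta$ is open \citep{bn}.

A \emph{generalized Pearson family} consists of the densities on a fixed open interval that satisfy
\begin{equation}\label{eq:pearson}
f'(x)/f(x)=P(x)/Q(x),\qquad \deg P\le k-1 .
\end{equation}
Here $Q$ is a fixed real polynomial of degree at most $k$ without zeros in the interval, and all $k$ coefficients of $P$ are unknown. This is \eqref{eq:family} with $h=1$ and $T_j'=x^{j-1}/Q$. The case $k=2$ gives Pearson's curves and their truncations. For larger $k$, explicit moment estimators were given by \citet{cobb}.

For a kernel $g$ of $m$ arguments, $\overline g$ denotes its average over all ordered $m$-tuples of distinct observations. This is a $U$-statistic of order $m$ \citep{hoeffding}, and a sample mean if $m=1$.

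\begin{definition}\label{def}
A function $H$ is elementary at $u_0$ if its components are among holomorphic functions $y_1(u),\dots,y_r(u)$ that solve $r$ polynomial equations in $(u,y,e^{y_1},\dots,e^{y_r})$ near $u_0$, with nonsingular Jacobian with respect to $y$.

A closed-form moment-type estimator is $\hat\theta=H(U_n)$, where $H$ is elementary and $U_n$ is a finite vector of $U$-statistics with fixed real kernels. It is efficient on an open set $\Theta_0$ if, for every $\theta\in\Theta_0$, the kernels are square integrable, $H$ is elementary at $\E_\theta U_n$, and $\sqrt n(\hat\theta-\theta)\to^d\mathsf{MVN}(0,I^{-1})$.
\end{definition}

Thus $H$ may be any composition of arithmetic operations, powers, exponentials, logarithms and trigonometric functions, taken away from their singularities. It may also involve simple roots of equations built from these. The kernels need not be elementary, but they may not depend on $\theta$, on $n$ or on a pilot estimate. The estimators of \citet{ye} and \citet{chen} are of this form.

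This study shows that a generalized Pearson family has an efficient closed-form moment-type estimator if and only if it is regular. For existence, we let the test function in a Stein equation depend on other observations, in such a way that its mean is proportional to the optimal test function. For nonexistence, we show that in a nonregular family one very large observation can be recognized from the sufficient statistic. This conflicts with a differential equation that any efficient elementary formula would impose.

Section~\ref{sec:constr} constructs the estimators and gives their properties. Section~\ref{sec:class} states the classification, Section~\ref{sec:ex} applies it to common distributions, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Efficient estimators for beta-type families}\label{sec:constr}

For a vector field $F$ on the sample space, define the Stein operator
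\[
\cS_\theta F=\dv(fF)/f=\dv F+F\cdot\nabla(\ln h+\theta\cdot T).
\]
It has mean zero under mild boundary conditions, and it is affine in $\theta$. For the beta distribution, the test functions $x\ln x$ and $(1-x)\ln(1-x)$ give the refined score-adjusted estimators of \citet{chen}. Full efficiency requires $\cS_\theta F$ to be a combination of the scores $T_j-\mu_j$, and such an $F$ usually depends on $\theta$ \citep{ebner}. We shall estimate it without bias, up to a positive factor, under the following condition.

\medskip\noindent
\textbf{Condition (B).} After a change of variables, the sample space is $\R^D$. The function $G=(T,\ln h)$ is continuously differentiable with bounded derivative, and $G-G_\infty$ is bounded for some $G_\infty$ with $G_\infty(cx)=cG_\infty(x)$ for all $c\ge0$.
\medskip

We call such families \emph{beta-type}. A family on the cube $(0,1)^D$ is beta-type if $\ln h$ and all $T_j$ are linear combinations of
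\begin{equation}\label{eq:cube}
\ln u_i,\qquad \ln(1-u_i),\qquad\text{and functions that are $C^1$ on }[0,1]^D.
\end{equation}
Indeed, for $x_i=\ln\{u_i/(1-u_i)\}$, the first two functions are $\min(x_i,0)+O(1)$ and $\min(-x_i,0)+O(1)$. All the functions in \eqref{eq:cube} have bounded derivatives in $x$, and the Jacobian is $\prod u_i(1-u_i)$.

The construction has two ingredients. The first is an approximate lack of memory. Write $\omega(z)=(1-|z|^2)_+^2$ in any dimension. For $y\in\R^D$ with $|y|>1$, put $\mathbf e=y/|y|$, $r=|y|-1$ and
\[
b(x,y)=\int_0^\infty\omega(x-q\mathbf e)(r+q)^{D-1}dq .
\]
This is the integral of a polynomial over a chord of the unit ball, so it is explicit. If $b(x,y)\ne0$, then $x$ is within distance one of the ray through $\mathbf e$. Since $G_\infty$ is additive along that ray, there is a constant $C_0$ such that
\begin{equation}\label{eq:memory}
|G(x+r\mathbf e)-G(x)-G(y)|\le C_0\quad\text{whenever } b(x,y)\ne0 .
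\end{equation}

The second ingredient is an estimator of $e^{\theta\cdot s}$ for bounded $s$. For a block $w=(w_1,\dots,w_k)$ of $k$ points, let $S(w)=\sum T(w_l)$. The partial derivatives of $T$, taken at all points, span $\R^k$. Hence we can choose a block $w^0$, and one coordinate of each of its points, such that the Jacobian determinant $J$ of $S$ in these $k$ coordinates is nonzero at $w^0$.

By the inverse function theorem there are a bounded box $V\ni w^0$ and an $\varepsilon>0$ with the following property. For any fixed values of the remaining coordinates in $V$, the map $S$ is a diffeomorphism in the chosen coordinates, and its image contains the ball of radius $2\varepsilon$ about $s_0=S(w^0)$. Fix an integer $N\ge\max(1,C_0/\varepsilon)$. For $N$ blocks $\mathbf w=(w^1,\dots,w^N)$, define
\[
K(s;\mathbf w)=\prod_{i=1}^N\frac{1_V(w^i)\,|J(w^i)|}{h(w^i_1)\cdots h(w^i_k)}\;
\omega\Big(\frac{S(w^i)-s_0-s/N}{\varepsilon}\Big).
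\]
Let $\mathbf W$ consist of $kN$ independent observations. Changing variables to $S$ in each block gives
\begin{equation}\label{eq:oracle}
\E_\theta K(s;\mathbf W)=c_0(\theta)\,e^{\theta\cdot s},\qquad |s|\le C_0,
\end{equation}
where $c_0(\theta)>0$ does not depend on $s$.

For $j=1,\dots,k$ and $|y|>1$, we now take the vector field
\begin{equation}\label{eq:field}
\begin{split}
F_j(x;y,x',\mathbf w)={}&\mathbf e\,\{T_j(x+r\mathbf e)-T_j(x')\}\,
\frac{b(x,y)\,h(x+r\mathbf e)}{|y|^{D-1}h(x)h(y)}\\
&\times K\big(T(x+r\mathbf e)-T(x)-T(y);\mathbf w\big),
\end{split}
\end{equation}
and we set $F_j=0$ for $|y|\le1$. It is a function of $kN+3$ observations and does not involve $\theta$. Averaging $\cS_\theta F_j$ over the sample and equating the result to zero gives
\begin{equation}\label{eq:est}
\tilde\theta=-\overline A^{\,-1}\,\overline B,\qquad
A_{jl}=F_j\cdot\nabla T_l(x),\quad B_j=\dv_xF_j+F_j\cdot\nabla\ln h(x).
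\end{equation}
The kernels are built from $T$, $h$ and their first derivatives by finitely many arithmetic operations, square roots and comparisons. The properties of $\tilde\theta$ are collected in Proposition~\ref{prop}, which is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
Under Condition (B), the set $\Theta$ is open and the following hold for every $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] The kernels $A$ and $B$ have finite moments of all orders.
\item[(ii)] Almost surely, $\tilde\theta$ is well-defined for all large $n$ and converges to $\theta$.
\item[(iii)] $\tilde\theta-\hat\theta_{\rm ML}=O_p(1/n)$. In particular, $\sqrt n(\tilde\theta-\theta)\to^d\mathsf{MVN}(0,I^{-1})$.
\item[(iv)] The limit law is unchanged if the averages in \eqref{eq:est} use only $M_n$ tuples, drawn independently and uniformly, where $M_n/n\to\infty$.
\end{enumerate}
\end{proposition}

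Part (iv) uses incomplete $U$-statistics \citep{blom}. It shows that the number of kernel evaluations need only grow slightly faster than $n$.

\section{Classification of generalized Pearson families}\label{sec:class}

For the family \eqref{eq:pearson}, define the \emph{order} $d(c)$ of a point $c\in\mathbb C$ as its multiplicity as a root of $Q$. An infinite endpoint has order $d(\infty)=k+1-\deg Q\ge1$. Near an endpoint of order at most one, the density behaves like a power, as the beta density does. The main result is proved in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm}
For a generalized Pearson family \eqref{eq:pearson} with $\Theta^\circ\neq\emptyset$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some closed-form moment-type estimator is efficient on some nonempty open subset of $\Theta^\circ$.
\item[(b)] Some closed-form moment-type estimator is efficient on all of $\Theta^\circ$, differs from the ML estimator by $O_p(1/n)$, and solves a $k\times k$ linear system whose entries are $U$-statistics with piecewise elementary kernels.
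\item[(c)] The family is regular.
\item[(d)] Both endpoints have order at most one, or the family is, up to an affine change of variable, the normal, exponential, gamma or inverse gamma family.
\end{enumerate}
\end{theorem}

The reason for nonexistence can be seen in the normal distribution truncated to $(0,\infty)$, whose nonregularity was studied by \citet{castillo}. Suppose that a bounded number of observations satisfy
\[
\sum x_i=v+O(1),\qquad \sum x_i^2=v^2+O(1),
\]
with $v$ large. Then one of them is close to $v$ and the others are bounded. The sufficient statistic therefore reveals how many observations lie in the far tail. An identity between expectations of $U$-statistics cannot trade such an observation for several smaller ones. In a beta-type family this trade is always possible, by \eqref{eq:memory}.

The proof expresses this difference through a derivation, which records how an expectation responds to a change of weight in the far tail. Exponentials and logarithms in $H$ are handled by the method of differential forms due to \citet{ax} and \citet{rosenlicht}.

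\section{Examples}\label{sec:ex}

\subsection{Univariate families}

Table~\ref{tab} applies Theorem~\ref{thm} to common families with known truncation points. Truncating the normal distribution on one side destroys closed-form efficiency, and truncating it on both sides restores it. For the gamma distribution, the answer depends on which side is truncated. In the quartic family the first four sample moments are sufficient, and yet no elementary function of these and finitely many other moments is efficient.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllcc}
\toprule
Family & Support & Statistics & Orders & Exists\\
\midrule
Beta & $(0,1)$ & $\ln x,\ \ln(1-x)$ & $1,1$ & yes\\
Kummer beta & $(0,1)$ & $\ln x,\ \ln(1-x),\ x$ & $1,1$ & yes\\
Standardized Pearson IV & $\R$ & $\ln(1+x^2),\ \arctan x$ & $1,1$ & yes\\
Normal & $\R$ & $x,\ x^2$ & $3,3$ & yes\\
Doubly truncated normal & $(0,1)$ & $x,\ x^2$ & $0,0$ & yes\\
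Gamma & $(0,\infty)$ & $\ln x,\ x$ & $1,2$ & yes\\
Right-truncated gamma & $(0,1)$ & $\ln x,\ x$ & $1,0$ & yes\\
\midrule
Singly truncated normal & $(0,\infty)$ & $x,\ x^2$ & $0,3$ & no\\
Left-truncated gamma & $(1,\infty)$ & $\ln x,\ x$ & $0,2$ & no\\
Generalized inverse Gaussian & $(0,\infty)$ & $1/x,\ \ln x,\ x$ & $2,2$ & no\\
Modified half-normal & $(0,\infty)$ & $\ln x,\ x,\ x^2$ & $1,3$ & no\\
Quartic exponential & $\R$ & $x,\ x^2,\ x^3,\ x^4$ & $5,5$ & no\\
\bottomrule
\end{tabular}
\caption{Orders of the endpoints and existence of an efficient closed-form moment-type estimator.}
\label{tab}
\end{table}

\subsection{Multivariate families}

The Dirichlet family satisfies \eqref{eq:cube} in stick-breaking coordinates. So does every polynomial exponential family on a bounded box, including the box-truncated multivariate normal family. On a sphere, angular coordinates contribute factors $\sin(\pi u_i)$ to $h$, and $\ln\sin(\pi u)-\ln\{u(1-u)\}$ is smooth on $[0,1]$. Proposition~\ref{prop} therefore also covers the von Mises--Fisher, Bingham and Fisher--Bingham families in every dimension. Nonexistence carries over as follows; the proof is in Appendix~\ref{app:cor}.

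\begin{corollary}\label{cor}
Let $h=1$ and let $T$ consist of all nonconstant monomials of degree at most $p$. Suppose that either $p=2$ and the support is $(0,\infty)^D$, or $p\ge4$ is even and the support is $\R^D$. Then no closed-form moment-type estimator is efficient on all of $\Theta^\circ$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

We have shown that, within the generalized Pearson system, an elementary function of finitely many $U$-statistics can be fully efficient exactly when the family is regular. In the regular case a linear system is enough. In the nonregular case neither special kernels nor higher orders help.

The results have three limitations. First, they are asymptotic. The order $kN+3$ can be large and the factor $c_0(\theta)$ can be small, and we make no claim that \eqref{eq:est} competes with the estimators of \citet{chen} in small samples. Second, nonexistence refers to Definition~\ref{def}. It does not apply to estimators whose kernels depend on $n$ or on a pilot estimate, or which apply special functions to the averages. Third, the equivalence with regularity needs all coefficients of $P$ to be free. The inverse Gaussian family, obtained by fixing one of them, is nonregular and has an explicit ML estimator. A criterion for such subfamilies, and kernels with good small-sample behaviour, are left open.

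\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

\subsubsection{Proof of Proposition \ref{prop} (i)}

The function $G_\infty(x)=\lim_{c\to\infty}G(cx)/c$ is Lipschitz. Put $g_\infty=(\theta,1)\cdot G_\infty$. If $g_\infty(\mathbf e)\ge0$ for some unit vector $\mathbf e$, then $he^{\theta\cdot T}$ is bounded below within distance one of a ray, and $Z(\theta)=\infty$. Otherwise $he^{\theta\cdot T}$ decays exponentially. Hence $\Theta=\{\theta:\max_{|\mathbf e|=1}g_\infty(\mathbf e)<0\}$ is open, and $f$ and $\nabla f$ decay exponentially.

The field $F_j$ is $C^1$ in $x$. Where $b=0$ we also have $\nabla_xb=0$, because $b\ge0$. Elsewhere the ratio $h(x+r\mathbf e)/\{h(x)h(y)\}$ is bounded by \eqref{eq:memory}. Moreover, $K$, $\nabla_sK$ and $\nabla G$ are bounded. So $F_j$ and $\nabla_xF_j$ are bounded by a polynomial in $|x|,|y|,|x'|$. This proves (i) and justifies the interchanges below.

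\subsubsection{Proof of Proposition \ref{prop} (ii)--(iv)}

\begin{lemma}\label{lem:stein}
Let $A$ and $B$ be kernels of order $m$, and put $g=B+A\theta$. Suppose that, for every $\theta\in\Theta^\circ$, they are square integrable and
\[
\E_\theta[g\mid X_2,\dots,X_m]=0,\qquad \E_\theta[g\mid X_1]=-C(\theta)\{T(X_1)-\mu\}
\]
for a nonsingular matrix $C(\theta)$. Then $\tilde\theta=-\overline A^{\,-1}\overline B$ satisfies (ii)--(iv).
\end{lemma}

\noindent\emph{Proof.} Differentiating $\E_\theta g=0$ gives $\E_\theta A=-\cov(g,\sum_iT(X_i))=CI$, which is nonsingular. The strong law for $U$-statistics gives (ii). Hoeffding's decomposition gives
\[
\overline g=-C(\overline T-\mu)+O_p(1/n),\qquad \overline A=CI+O_p(n^{-1/2}).
\]
Therefore $\tilde\theta-\theta=-\overline A^{\,-1}\overline g=I^{-1}(\overline T-\mu)+O_p(1/n)$. The ML estimator is a smooth function of $\overline T$ with the same expansion, which proves (iii). Sampling $M_n$ tuples changes $\overline g$ and $\overline A$ by terms of mean square $O(1/M_n)=o(1/n)$, which proves (iv). \hfill$\square$

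\medskip
We verify the two conditions for $g_j=\cS_\theta F_j$. The first is $\int\dv_x(fF_j)\,dx=0$. For the second, put $\phi_j=(T_j-\mu_j)f$. By \eqref{eq:memory}, \eqref{eq:oracle} and $dy=|y|^{D-1}dr\,d\mathbf e$,
\[
\E_\theta F_j(x;Y,X',\mathbf W)=\frac{c_0(\theta)}{Z(\theta)}\,\frac{M_j(x)}{f(x;\theta)},
\]
where
\[
M_j(x)=\int_{|\mathbf e|=1}\int_0^\infty\!\!\int_0^\infty \mathbf e\,\phi_j(x+r\mathbf e)\,\omega(x-q\mathbf e)(r+q)^{D-1}dq\,dr\,d\mathbf e .
\]
For $D=1$, the outer integral is a sum over $\mathbf e=\pm1$. The field $M_j$ is the solution of the divergence equation due to \citet{bogovskii}, written in polar coordinates. The divergence of its integrand is
\[
(\partial_r-\partial_q)\big\{\phi_j(x+r\mathbf e)\,\omega(x-q\mathbf e)(r+q)^{D-1}\big\}.
\]
Only the boundary terms at $r=0$ and $q=0$ remain, so
\[
\dv M_j(x)=-\phi_j(x)\int\omega+\omega(x)\int\phi_j=-\phi_j(x)\int\omega .
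\]
The second condition thus holds with $C(\theta)$ equal to $c_0Z^{-1}\int\omega$ times the identity. This completes the proof.

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

Clearly (b) implies (a). We show that (d) implies (b) and (c), and then that (c) and (a) both fail when (d) fails.

The differentials $P\,dx/Q$ in \eqref{eq:pearson} are exactly the real rational differentials with a pole of order at most $d(c)$ at each $c\in\mathbb C\cup\{\infty\}$. This description is preserved by real M\"obius changes of variable. Changes of variable and invertible affine changes of $\theta$ do not affect (a) or (c).

\subsubsection{The families in (d)}

Suppose that both endpoints have order at most one. If the interval is not $\R$, map it onto $(0,1)$ by a M\"obius transformation. If it is $\R$, use $x=1/(1-u)-1/u$. In both cases each $dT_j$ has at most simple poles at $u=0,1$. So $T$ and the logarithm of the Jacobian have the form \eqref{eq:cube}. Since $T$ is elementary, Proposition~\ref{prop} gives (b) and (c).

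The four named families are regular. For the normal and exponential families, the ML estimator solves the linear Stein equations with $F=1,x$ and with $F=x$, respectively. The inverse gamma family reduces to the gamma family by $x\mapsto1/x$.

For the gamma family, take $T=(\ln x,-x)$, $\theta=(\alpha,\lambda)$ and $h=1/x$. The field $F_2=-x$ gives $\cS_\theta F_2=-\lambda(T_2-\mu_2)$. To define $F_1$, let $x=X_1$, $y=X_2$ and $w=4X_3X_4/(X_3+X_4)^2$, so that $w\sim\text{Beta}(\alpha,1/2)$. Let $u<x<v$ be the roots of $z^2-(x+y)z+xyw$, and put
\[
F_1=xy\sqrt{1-w}\;\frac{\ln(v/u)}{v-u}=xy\sqrt{1-w}\int_0^\infty\frac{dz}{z^2+(x+y)z+xyw}.
\]
The integral form shows that $0\le\partial_xF_1\le F_1/x$. Since $y\le2v$,
\[
F_1/x\le2+2\ln(v/u)\le2+2\ln\{(x+y)^2/(xyw)\}.
\]
Hence the kernels in \eqref{eq:est} are square integrable, and $fF_1$ vanishes at $0$ and $\infty$.

For fixed $x$, the map $(u,v)\mapsto(y,w)$ is a bijection from $(0,x)\times(x,\infty)$ onto $(0,\infty)\times(0,1)$. It satisfies $xy\,dy\,dw=(v-u)\,du\,dv$, $yw=uv/x$ and $y=u+v-x$. Therefore, for some $c(\theta)>0$,
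\[
\E_\theta[F_1\mid X_1=x]=\frac{c(\theta)}{f(x)}\iint_{u<x<v}\ln\frac vu\,f(u)f(v)\,du\,dv
=\frac{c(\theta)}{f(x)}\int_x^\infty(\ln v-\mu_1)f(v)\,dv .
\]
Applying $\cS_\theta$ gives $-c(\theta)(T_1-\mu_1)$, and Lemma~\ref{lem:stein} yields (b).

\subsubsection{A normal form for the remaining families}

From now on, suppose that (d) fails. Move an endpoint of order $d\ge2$ to $+\infty$ by a M\"obius transformation, so that the interval is $(0,\infty)$ or $\R$. Then $h$ is a constant or a multiple of $(x-c)^{-2}$, where $c$ is the image of the original point $\infty$ and has positive order.

By partial fractions, the statistics are spanned, modulo constants, by $x,\dots,x^{d-1}$ and by the real and imaginary parts of $\ln(x-c)$ and $(x-c)^{-j}$, $1\le j<d(c)$, for the finite poles $c$. Put $t=T_k=x^{d-1}$, and choose $T_1,\dots,T_{k-1}$ from the span of the other functions and the constants. On $\R$, the order $d$ is odd, since $\Theta^\circ\ne\emptyset$. With $\iota=1\{d(0)\ge1\}$, we choose $T_1$ as follows.
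\begin{center}
\begin{tabular}{lll}
\toprule
Interval & Case & $T_1$\\
\midrule
$(0,\infty)$ & $d\ge3$ & $x-\iota\ln x$\\
$(0,\infty)$ & $d=2$, a pole $c\ne0,\infty$ & $2\ln|x-c|-\iota\ln x+\text{const}$\\
$(0,\infty)$ & $d=2$, no such pole, $d(0)\ge2$ & $\ln x+1/x$\\
$\R$ & $d\ge5$ & $x^2$\\
$\R$ & $d=3$, a nonreal pole $c$ & $\ln|x-c|+\text{const}$\\
\bottomrule
\end{tabular}
\end{center}
Two cases are missing from the table. One is the normal family. In the other, the interval is $(0,\infty)$, $d=2$, $d(0)\le1$ and there is no further pole. The original point $\infty$ is then $0$ or $\infty$, so the family is exponential, gamma or inverse gamma. Both cases are excluded.

Thus $k\ge2$, and with suitable constants we have the following properties.
\begin{enumerate}
\item[(N1)] $T_1\ge0$, and $T$ is bounded on every set $\{T_1\le C\}$.
\item[(N2)] For $j<k$, the rational function $dT_j/dt$ is $\ell_j/x+O(x^{-2})$ as $x\to\infty$, and $\ell=(\ell_1,\dots,\ell_{k-1})\ne0$.
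\end{enumerate}
To see that $\ell\neq0$, use the statistic $x^{d-2}$ if $d\ge3$ and $T_1$ if $d=2$.

In every row, $he^{-MT_1}$ is integrable for large $M$. So $\Theta$ contains a point with $\theta_k=0$. It contains no point with $\theta_k>0$, since $T_j=o(t)$ for $j<k$. Hence (c) fails. It remains to disprove (a).

\begin{lemma}[Isolation]\label{lem:iso}
Given $M$ and $\rho$, there is a $C$ such that the following holds for all large $v$. If $m\le M$ and $|\sum_{i=1}^mT(x_i)-T(v)|\le\rho$, then, after reordering,
\[
|T(x_1)-T(v)|\le C,\qquad |T(x_i)|\le C\quad(i\ge2).
\]
In particular, exactly one $x_i$ exceeds $v/2$.
\end{lemma}

\noindent\emph{Proof.} Note that $x$ is an affine function of $T(x)$. Let $x_1$ have the largest modulus. We first show that the other points are bounded.

In the first and fourth rows, put $y=x$ and $y=x^2$, respectively. Both $y\ge0$ and $y^2$ are affine functions of $T$. Hence
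\[
y(v)^2-O(1)\le\sum y(x_i)^2\le y(x_1)\{y(v)+O(1)\}.
\]
So $y(x_1)\ge y(v)-O(1)$, and $y(x_i)=O(1)$ for $i\ge2$.

In the other rows, $T_1$ is a positive multiple of $\ln|x|$ up to $O(1)$ at infinity. Since $t(x_1)\ge t(v)/M-O(1)$, we get $T_1(x_1)\ge T_1(v)-O(1)$. By (N1), the other points are bounded.

In all cases it follows that $x_1=v+O(1)$ and $t(x_1)=t(v)+O(1)$. Then (N2) gives $T(x_1)=T(v)+O(1)$, and (N1) bounds $T(x_i)$ for $i\ge2$. \hfill$\square$

\subsubsection{A ring of expectations}

In the rest of this proof, ``distribution'' means Schwartz distribution. Write $s=(s',s_k)\in\R^k$ and $\theta=(\theta',\theta_k)$. Let $\cA$ be the convolution ring of complex distributions on $\R^k$ whose support meets every half-space $\{s_1\le C\}$ in a bounded set. Define $\cA'$ in the same way on $\R^{k-1}$.

By Titchmarsh's theorem, the distributions on $\R$ with support bounded below have no zero divisors under convolution \citep[Chapter VI]{schwartz}. Integrating against $\exp(\zeta_2s_2+\dots+\zeta_ks_k)$, expanded formally, maps $\cA$ homomorphically into the power series over that ring. The map is injective, because a compactly supported distribution is determined by its moments. Hence $\cA$ is an integral domain, and so is $\cA'$. Expanding in the last variable only gives an embedding
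\begin{equation}\label{eq:expand}
\cA\hookrightarrow\cA'[[\zeta]],\qquad a=\sum_{j\ge0}a_j\zeta^j,\qquad a_j=\frac1{j!}\int s_k^j\,a\,ds_k .
\end{equation}

Fix an open ball $\Theta_0\subset\Theta^\circ$, and put $\lambda_\theta(dx)=h(x)e^{\theta\cdot T(x)}dx$. Let $\cR$ be the ring of functions on $\Theta_0$ of the form
\begin{equation}\label{eq:R}
a(\theta)=\sum_{m=0}^M\int g_m(x_1,\dots,x_m;\theta)\,d\lambda_\theta^{\otimes m}.
\end{equation}
Here $M$ is arbitrary, and $g_m$ is a polynomial in $\theta$ whose complex coefficients are $\lambda_\eta^{\otimes m}$-integrable for every $\eta\in\Theta_0$.

Each $a\in\cR$ is holomorphic near $\Theta_0$. It is the Laplace transform of a distribution, obtained by pushing the coefficients forward under $\sum T(x_i)$ and letting $\theta_j$ act as $-\partial/\partial s_j$. By uniqueness of Laplace transforms, this distribution depends only on the function $a$. It is supported in the closure of the set of sums $\sum_{i\le m}T(x_i)$, $m\le M$, so it belongs to $\cA$ by (N1).

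We thus regard $\cR$ as a subring of $\cA$. It is stable under each $\partial/\partial\theta_j$, which acts as multiplication by $s_j$. Write $\partial=\partial/\partial\theta_k$. Under \eqref{eq:expand}, $\theta_k$ becomes $\zeta$ and $\partial$ becomes $d/d\zeta$. The coefficient $Z_0$ of $Z\in\cR$ is a nonzero positive measure.

\subsubsection{The tail derivation}

Let $\cN$ be the $\cR$-module of families $\Psi=(\Psi^z)_{z\in\R}$ of the form
\[
\Psi^z(\theta)=\sum_{m=1}^M\int1\{x_1>z\}\,g_m\,d\lambda_\theta^{\otimes m}\in\cR,
\]
with $g_m$ as in \eqref{eq:R}. The operator $\partial$ acts on $\cN$ componentwise. We write $[t^i]$ for the family $\int_{x>z}t^id\lambda_\theta$, so that $\partial[t^i]=[t^{i+1}]$.

Let $B_{v,\rho}$ be the open ball of radius $\rho$ about $T(v)$. Call $\Psi$ \emph{negligible} if, for every $\rho$, the distribution $\Psi^{v/2}$ vanishes on $B_{v,\rho}$ for all large $v$. Negligible families are clearly preserved by $\partial$. They are also preserved by multiplication by $a\in\cR$. Indeed, if $s\in\supp\Psi^{v/2}$ and $s+\supp a$ meets $B_{v,\rho}$, then Lemma~\ref{lem:iso} bounds $|s-T(v)|$ independently of $v$. Let $\cT$ be the quotient of $\cN$ by the negligible families.

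For $a$ as in \eqref{eq:R}, let $a^\sharp\in\cN$ be obtained by multiplying $g_m$ by $\sum_i1\{x_i>z\}$. By Lemma~\ref{lem:iso},
\[
(a^\sharp)^{v/2}=a\quad\text{on }B_{v,\rho}\text{ for all large }v .
\]
Hence the class $\delta a\in\cT$ of $a^\sharp$ does not depend on the representation \eqref{eq:R}, and $\delta\partial=\partial\delta$. The count $\sum_i1\{x_i>z\}$ is additive over groups of variables. So $\delta:\cR\to\cT$ is a $\mathbb C$-linear derivation, and $\delta\theta_j=0$.

Let $\FF$ be the fraction field of $\cR$. Let $\LL\supset\FF$ be the field of meromorphic germs at the centre $\theta_0$ of $\Theta_0$, and let $\FF'$ be the algebraic closure of $\FF$ in $\LL$. All three fields are stable under the $\partial/\partial\theta_j$. Tensoring $\cT$ with them over $\cR$ gives vector spaces $\cT_\FF\subset\cT_{\FF'}\subset\cT_\LL$, on which $\partial$ acts by the Leibniz rule.

The derivation $\delta$ extends uniquely to $\FF'\to\cT_{\FF'}$. It still commutes with $\partial$, since $\delta\partial-\partial\delta$ is a derivation that vanishes on $\FF$. We shall study the tail of the last score, namely
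\[
W=Z\,[t]-(\partial Z)\,[1]\in\cN .
\]

\subsubsection{A consequence of efficiency}

Suppose that (a) holds, and take $\Theta_0$ inside the set on which $H(U_n)$ is efficient.

\begin{lemma}\label{lem:hor}
In $\cT_{\FF'}$ we have $W=\sum_i\alpha_iw_i$, a finite sum with $\alpha_i\in\FF'$, $w_i\in\cT_{\FF'}$ and $\partial w_i=0$.
\end{lemma}

\noindent\emph{Proof.} \emph{Step 1: the influence function.} Let the $l$th kernel $g_l$ be symmetric of order $m_l$, and put
\[
u_l(\theta)=\E_\theta g_l\in\FF,\qquad \xi_l(x)=m_l\{\E_\theta[g_l\mid X_1=x]-u_l\}.
\]
Consistency gives $H(u(\theta))=\theta$ near $\theta_0$. The estimator has influence function $\xi^*=DH(u)\xi$. Since $Du=\cov(\xi,T)$, the matrix $\cov(\xi^*,T)$ is the identity. Efficiency says that $\xi^*$ has covariance $I^{-1}$. So $\xi^*-I^{-1}T$ has covariance zero, and
\begin{equation}\label{eq:if}
DH(u)\,\xi=I^{-1}(T-\mu)\quad\text{almost everywhere.}
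\end{equation}

By the quotient rule, $\delta u_l$ is represented by the family $\int_{x>z}\xi_lf\,dx$. Multiply \eqref{eq:if} by $Z^2$ times the last row of $I$, and integrate against $f$ over $x>z$. This shows, for all $z$ simultaneously, that
\begin{equation}\label{eq:span}
W\text{ is an $\LL$-linear combination of the components of }DH(u)\,\delta u .
\end{equation}
The componentwise map from $\LL\otimes_\cR\cN$ to families with values in $\LL$ is injective, because vectors with entries in $\FF$ that are independent over $\FF$ remain so over $\LL$. Hence \eqref{eq:span} holds in $\cT_\LL$.

\emph{Step 2: extending $\delta$.} Evaluate the functions of Definition~\ref{def} at $u(\theta)$. This gives $y_i$ and $z_i=e^{y_i}$ in $\LL$, for $i=1,\dots,r$. In the module $\Omega_{\LL/\FF'}$ of K\"ahler differentials, put $\eta_i=dz_i/z_i-dy_i$. Reorder so that $\eta_1,\dots,\eta_q$ is a basis of their span over $\LL$.

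In characteristic zero, $\delta$ extends to a derivation $\LL\to\cT_\LL$. We may add to it any derivation given by an $\LL$-linear map $\Omega_{\LL/\FF'}\to\cT_\LL$. We can therefore arrange that
\[
w_i:=\delta z_i/z_i-\delta y_i
\]
vanishes for $i\le q$. We claim that $w_i\in\cT_{\FF'}$ and $\partial w_i=0$ also for $i>q$.

Fix $i>q$. There is a unique relation $\sum_lc_l\eta_l=0$ with $c_i=1$ and $c_l=0$ for the other $l>q$. Each $\partial_j=\partial/\partial\theta_j$ preserves $\FF'$, so it acts on $\Omega_{\LL/\FF'}$ by $a\,db\mapsto(\partial_ja)\,db+a\,d(\partial_jb)$. This action sends $\eta_l$ to $d(\partial_jz_l/z_l-\partial_jy_l)=0$. Independence of $\eta_1,\dots,\eta_q$ now gives $\partial_jc_l=0$ for all $j$, so $c_l\in\mathbb C$.

Write $c_l=\sum_jn_{lj}\beta_j$, with integers $n_{lj}$ and with $\beta_j\in\mathbb C$ linearly independent over $\mathbb Q$. Put $\tilde z_j=\prod_lz_l^{n_{lj}}$ and $\tilde y=\sum_lc_ly_l$. Then
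\[
\sum_j\beta_j\,d\tilde z_j/\tilde z_j-d\tilde y=0 .
\]
We use Proposition 4 of \citet{rosenlicht}. It states that, for a field extension in characteristic zero, such a relation with $\mathbb Q$-independent coefficients $\beta_j$ in the base field forces $\tilde y$ and all $\tilde z_j$ to be algebraic over the base field. Thus they lie in $\FF'$. Consequently
\[
w_i=\sum_lc_lw_l=\sum_j\beta_j\frac{\delta\tilde z_j}{\tilde z_j}-\delta\tilde y\in\cT_{\FF'},\qquad
\partial w_i=\delta\Big(\sum_j\beta_j\frac{\partial\tilde z_j}{\tilde z_j}-\partial\tilde y\Big)=0 .
\]

\emph{Step 3: the chain rule.} Apply $\delta$ to the polynomial equations of Definition~\ref{def}, and substitute $\delta z_i=z_i(\delta y_i+w_i)$. As the Jacobian is nonsingular, every component of $\delta y-Dy(u)\,\delta u$ lies in the $\LL$-span of the $w_i$. The functions $H_j(u)=\theta_j$ are among the $y_i$, and $\delta\theta_j=0$. By \eqref{eq:span}, $W$ lies in the $\LL$-span of the $w_i$. Since $W$ and the $w_i$ belong to $\cT_{\FF'}$, the coefficients can be taken in $\FF'$. \hfill$\square$

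\medskip
Below, $(X)_l=X(X-1)\cdots(X-l+1)$.

\begin{lemma}\label{lem:ode}
There are a monic polynomial $\pi(X)=\sum_{l=0}^\nu\pi_l\,(X)_l$ with rational coefficients, an integer $p\ge0$, a nonzero $a_p\in\cA'$, and a negligible family $\Psi=\sum_{i=0}^{\nu+1}b^{(i)}[t^i]$ with $b^{(i)}\in\cR$, such that
\[
b^{(0)}=O(\zeta^p),\qquad b^{(l+1)}=\pi_l\,a_pZ_0\,\zeta^{p+l}+O(\zeta^{p+l+1})\quad(0\le l\le\nu).
\]
\end{lemma}

\noindent\emph{Proof.} Put $\vartheta=\theta_k\partial$, and let $\KK$ be an algebraic closure of the fraction field of $\cA'$. By \eqref{eq:expand}, $\FF$ embeds in $\KK((\zeta))$, with $\vartheta=\zeta\,d/d\zeta$. The field of Puiseux series over $\KK$ is algebraically closed. So the embedding extends to $\FF'$, and it respects $\vartheta$ because derivations extend uniquely to algebraic extensions.

Let $\nu$ be the dimension of the $\KK$-span of all conjugates over $\FF$ of the $\alpha_i$ in Lemma~\ref{lem:hor}. A basis of this span has nonzero Wronskian. Hence there is a unique operator $\mathcal L=\sum_{j\le\nu}c_j\vartheta^j$ with $c_\nu=1$ that annihilates the span. By Cramer's rule, the $c_j$ lie in the normal closure of $\FF(\alpha_1,\alpha_2,\dots)$. By uniqueness they are fixed by its Galois group, so $c_j\in\FF$.

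The span also has a basis with leading terms $\zeta^{q_1},\dots,\zeta^{q_\nu}$, where the $q_i$ are distinct rationals. Apply $\mathcal L$ to this basis and divide the $i$th equation by $\zeta^{q_i}$. The resulting linear system for the $c_j$ is a Vandermonde system up to terms of positive order. So each $c_j$ is a power series in $\zeta$, and their constant terms are the coefficients of $\pi(X)=\prod(X-q_i)$. Since $(\vartheta)_l=\theta_k^l\partial^l$,
\[
\mathcal L=\sum_{l=0}^\nu\{\pi_l+O(\zeta)\}\,\theta_k^l\partial^l .
\]

Lemma~\ref{lem:hor} gives $\mathcal LW=\sum_i(\mathcal L\alpha_i)w_i=0$ in $\cT_{\FF'}$, and hence in $\cT_\FF$. Thus there is a nonzero $a\in\cR$ such that $a\mathcal L$ has coefficients in $\cR$ and $\Psi=a\mathcal LW$ is negligible. Let $a_p\zeta^p$ be the leading term of $a$. The assertion follows because $\partial^lW$ is $Z[t^{l+1}]$ plus an $\cR$-linear combination of $[1],\dots,[t^l]$. \hfill$\square$

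\subsubsection{Tail asymptotics and the contradiction}

Put $R_i=t^ih/t'$, a rational function of $x$. If $d=2$, let $\kappa$ be the degree of $h$ at infinity, and put $\sigma=\ell\cdot\theta'+\kappa$. Define polynomials in $\theta'$ by
\[
\Pi_{m,i}=(-\ell\cdot\theta')^m\quad(d\ge3),\qquad \Pi_{m,i}=(-1)^m(\sigma+i)_m\quad(d=2).
\]
For large $x$, write $\gamma(t)=(T_1,\dots,T_{k-1})$ as a function of $t$. The operator $d/dt$ lowers the degree of a rational function of $x$ by at least $d-1$. By (N2) and induction on $m$, we obtain, coefficientwise in $\theta'$,
\begin{equation}\label{eq:symbol}
\Big(-\frac d{dt}-\theta'\cdot\frac{d\gamma}{dt}\Big)^mR_i=R_i\,x^{-m}\{\Pi_{m,i}+O(1/x)\}.
\end{equation}

\begin{lemma}\label{lem:asym}
Let $b\in\cR$ satisfy $b=b_m\zeta^m+O(\zeta^{m+1})$, where $b_m$ may vanish. Let $\varphi\in C_c^\infty(\R^k)$ and $\varphi^\flat=\int\varphi\,ds_k$. Then, as $v\to\infty$,
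\[
\big\langle(b[t^i])^{v/2},\varphi(\cdot-T(v))\big\rangle
=R_i(v)\,v^{-m}\big\{\langle\Pi_{m,i}\,b_m,\varphi^\flat\rangle+o(1)\big\}.
\]
\end{lemma}

\noindent\emph{Proof.} The left side is $\langle b,\psi_v\rangle$, where
\[
\psi_v(s)=\int_{x>v/2}\varphi\big(s+T(x)-T(v)\big)R_i(x)\,dt(x).
\]
By Lemma~\ref{lem:iso}, the sets $\supp b\cap\supp\psi_v$ lie in a fixed compact set. Choose $\chi\in C_c^\infty(\R^{k-1})$ equal to one near the projection of that set and near $\supp\varphi^\flat$. We may replace $b$ by $\chi(s')b$, which has compact support because $b\in\cA$.

On a fixed compact set and for large $v$, the substitution $t=t(v)+\tau-s_k$ gives
\[
\psi_v(s)=\int R_i\;\varphi\big(s'+\gamma(t)-\gamma(t(v)),\tau\big)\,d\tau .
\]
Here $\tau$ is bounded, so $x=v+O(1)$ and $\gamma(t)-\gamma(t(v))=O(1/v)$. Differentiation in $s_k$ produces the operator in \eqref{eq:symbol}, with $\theta'$ replaced by $\nabla_{s'}$. Hence, for every $j$,
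\[
\partial_{s_k}^j\psi_v=R_i(v)\,v^{-j}\{\Pi_{j,i}(\nabla_{s'})\varphi^\flat+O(1/v)\},
\]
locally uniformly and with all derivatives in $s'$.

Expand $\psi_v$ in powers of $s_k$ up to degree $m$. The terms of degree $j<m$ pair to zero with $\chi b$, because $b_j=0$. The remainder and all its derivatives are $O(R_i(v)v^{-m-1})$ on compact sets. The term of degree $m$ gives the stated expression, since $\nabla_{s'}$ is the transpose of multiplication by $\theta'$. \hfill$\square$

\medskip
Apply Lemma~\ref{lem:asym} to the terms of $\Psi$ in Lemma~\ref{lem:ode}. For $i=0$ we take $m=p$, and the term is $O(R_0(v)v^{-p})$. For $i=l+1$ we take $m=p+l$, and the scale factor is
\[
R_0(v)\,v^{\,d-1-p+(d-2)l}.
\]
If $d\ge3$, the term $l=\nu$ dominates. If $d=2$, all these scale factors agree, and $\Pi_{p+l,l+1}=(-1)^p(\sigma+1)_p(-\sigma-2)_l$. In both cases,
\[
\frac{\langle\Psi^{v/2},\varphi(\cdot-T(v))\rangle}{R_0(v)\,v^{\,d-1-p+(d-2)\nu}}\longrightarrow\langle\Pi\,a_pZ_0,\varphi^\flat\rangle,
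\qquad
\Pi=\begin{cases}(-\ell\cdot\theta')^{p+\nu},&d\ge3,\\[2pt]
(-1)^p(\sigma+1)_p\,\pi(-\sigma-2),&d=2.\end{cases}
\]
Since $\ell\ne0$, the polynomial $\Pi$ is nonzero. As $\cA'$ is an integral domain, $\Pi a_pZ_0\ne0$, so the limit is nonzero for some $\varphi$. But $\Psi$ is negligible, so the left side vanishes for all large $v$. This contradiction shows that (a) fails, and it completes the proof of Theorem~\ref{thm}.

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

Suppose that $H(U_n)$ is efficient on $\Theta^\circ$. Start from the density proportional to $\exp(-\sum_ix_i^p)$, whose parameter lies in $\Theta^\circ$. Vary only the coefficients $\eta$ of $T^{(1)}=(x_1,\dots,x_1^p)$. The coordinates remain independent, and the law of the last $D-1$ coordinates is fixed.

Integrate these coordinates out of every argument of every kernel, and keep the components of $H$ that estimate $\eta$. The new kernels are square integrable, do not depend on $\eta$, and have the same means as before. We obtain a consistent closed-form moment-type estimator in the univariate family with statistic $T^{(1)}$.

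Its influence function is the conditional expectation, given the first coordinate, of the corresponding components of \eqref{eq:if}. It is therefore an affine function of $T^{(1)}$. By consistency, its covariance with $T^{(1)}$ is the identity, so it is the efficient influence function. The univariate family is the singly truncated normal family, or the family on $\R$ with $Q=1$ and $k=p\ge4$. Neither satisfies (d), which contradicts Theorem~\ref{thm}.

\end{document}
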